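\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Res}{\mathop{\mathrm{Res}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Information in the eigenvalues of a Wishart matrix and the sample size for individual population eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper treats inference on the eigenvalues $\lambda_1\ge\cdots\ge\lambda_m>0$ of an arbitrary normal covariance matrix from a singular or non-singular Wishart matrix.
We prove that linear combinations of the elementary symmetric functions of the sample eigenvalues recover all the Fisher information in these eigenvalues, at the cost of an absolute factor in the sample size and, in the singular case, an exponentially small term.
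We then show that the locally minimax sample size for estimating $\lambda_k$ with relative error $\eps\le1/50$ is
$\sum_j\lambda_j^2/\{(\lambda_j-\lambda_k)^2+\eps^2\lambda_k^2\}$
up to absolute constants. No eigenvalue gap is assumed, and the roots of one explicit polynomial attain this order for all $k$ and $\eps$.
The same quantity determines the sample size for testing whether two populations have the same $k$-th eigenvalue.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Inference on the eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$ of a normal covariance matrix is usually based on the eigenvalues $\ell_1\ge\ell_2\ge\cdots$ of a Wishart matrix with $n$ degrees of freedom.
Their joint density contains a hypergeometric function of two matrix arguments (James, 1964), and most procedures rest on a limit in which this function simplifies.
Sheena (2012) computed the Fisher information of the sample eigenvalues to second order for large $n$, and noted that the expansion is of no use when the population eigenvalues are close.
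Takemura and Sheena (2005) proved that $\ell_k/\lambda_k$ tends to $\chi^2_{n-k+1}$ as the population eigenvalues become infinitely dispersed.
Shimizu and Hashiguchi (2023) carried this over to the singular case $m>n$ and obtained an $F$ approximation for comparing the $k$-th eigenvalues of two populations.

In high dimensions, individual eigenvalues have mostly been studied under a separation condition.
Baik et al. (2005) and Paul (2007) found the threshold above which a spike appears in the sample spectrum, and Onatski et al. (2013) studied the likelihood ratio below it.
Bias corrections were given by Mestre (2008) for separated clusters, and by Yata and Aoshima (2012) and Wang and Fan (2017) for diverging spikes.
Xu et al. (2026) constructed two-sample tests for the spikes of a factor model.
Jirak and Wahl (2023) expanded $\ell_k$ under a condition on the relative rank.
Kong and Valiant (2017) estimated the spectrum without any separation, but in average error over all eigenvalues.
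These results do not tell how much information the sample eigenvalues carry, or how many observations are needed for a given $\lambda_k$, when the spectrum is arbitrary.

This paper answers both questions for normal data, up to absolute constants in the sample size.
Our starting point is that the statistic $\ell_k/(n-k+1)$ of the dispersed case is the limit of a root of the polynomial with coefficients $(-1)^je_j(\ell)/\{n(n-1)\cdots(n-j+1)\}$, where $e_j$ is the $j$-th elementary symmetric function.
Estimating eigenvalues by the roots of an estimated characteristic polynomial goes back to Hydorn and Muirhead (1999), and the mean of this polynomial is familiar from finite free convolution (Marcus et al., 2022).
We prove that linear combinations of its coefficients, computed from $Cn$ observations, carry at least the Fisher information of all eigenvalues from $n$ observations, apart from an exponentially small term when $m>n$ (Theorem~\ref{thm:info}).
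After a shift of the sample eigenvalues, its roots estimate $\lambda_k$ with relative error $\eps$ once $n$ is a large multiple of
\begin{align}\label{eq:N}
N_k(\eps)=\sum_{j=1}^m\frac{\lambda_j^2}{(\lambda_j-\lambda_k)^2+\eps^2\lambda_k^2}
\end{align}
(Theorem~\ref{thm:upper}).
If $\eps\le1/50$ and $n$ is a small multiple of $N_k(\eps)$, no estimator does so uniformly over the covariance matrices whose eigenvalues are within a factor $1+3\eps$ of the given ones (Theorem~\ref{thm:lower}).

The impossibility results use higher derivatives of the likelihood, as in Bhattacharyya (1946).
The key step is that, by orthogonal invariance, a derivative along a cycle of off-diagonal entries is a divided difference of first derivatives.
Cycles over the observations, rather than the variables, were used to estimate spectral moments by Li et al. (2014) and Kong and Valiant (2017).
Lower bounds for specially constructed spectra with matching moments appear in Yang (2026).

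Section~2 is devoted to the Fisher information.
In Section~3, we define the estimator and prove the upper and lower bounds for the sample size.
Section~4 turns to the two-sample test, and Section~5 evaluates \eqref{eq:N} for several spectra.

\section{Information in the eigenvalues of a Wishart matrix}
Let $X$ be an $m\times n$ matrix with independent $N_m(0,\Sigma)$ columns, where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_m>0$, and put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$.
No relation between $m$ and $n$ is assumed.
We write $\ell_1\ge\cdots\ge\ell_n\ge0$ for the eigenvalues of $X^\top X$; the positive ones are those of the Wishart matrix $XX^\top$.
Their distribution depends only on $\Lambda$, so that we may take
\begin{align*}
X^\top X=\sum_{i=1}^m\lambda_ig_ig_i^\top,\qquad A_i=g_ig_i^\top-I_n,
\end{align*}
with independent $g_i\sim N_n(0,I_n)$.
The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.
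We put $[n]_s=n(n-1)\cdots(n-s+1)$, and $a_S=\prod_{i\in S}a_i$ for a vector $a$ and $S\subset\{1,\dots,m\}$.

For a statistic $F=F(\ell)$ with finite variance, the gradient $\nabla\E F$ has the components
\begin{align}\label{eq:score}
\frac{\partial\,\E F}{\partial\lambda_i}=\frac{\E(F\,\tr A_i)}{2\lambda_i}.
\end{align}
The Fisher information matrix $\I_n$ of $\ell$ about $(\lambda_1,\dots,\lambda_m)$ satisfies
\begin{align}\label{eq:fisher}
\xi^\top\I_n\xi=\sup_F\frac{(\xi^\top\nabla\E F)^2}{\Var F},\qquad \xi\in\mathbb R^m,
\end{align}
where bounded $F$ suffice and $0/0=0$.
We define $\J_n$ by restricting the supremum to linear combinations of $e_j(\ell)$, $1\le j\le\min(m,n)$.
The covariance matrix of these statistics is non-singular, and hence $\J_n$ is continuous in $\Lambda$.
Clearly $\J_n\le\I_n$ in the Loewner order.

Put
\begin{align*}
q(w)=\prod_{i=1}^m\Bigl(1-\frac{\lambda_i}{w}\Bigr),\qquad y_i(w)=\frac{\lambda_i}{w-\lambda_i}.
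\end{align*}
For a power series $f$ in $1/w$, let $\{f\}_n$ be the sum of its terms of degree at most $n$.

\begin{lemma}\label{lem:decomp}
There are orthogonal random variables $D_S$, $|S|\le n$, with $D_\emptyset=1$ and $D_{\{i\}}=\tr A_i/n$, such that $D_S$ is a polynomial of degree $2|S|$ in the entries of $g_1,\dots,g_m$,
\begin{align*}
\E D_S^2=\beta_{n,s}:=\frac{(s+1)!}{[n]_s}\qquad(s=|S|),
\end{align*}
and
\begin{align}\label{eq:decomp}
\sum_{j=0}^n\frac{e_j(\ell)}{[n]_j}(-w)^{-j}=\{q(w)R(w)\}_n,\qquad
R(w)=\sum_{|S|\le n}(-1)^{|S|}y_S(w)D_S .
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal M(B_1,\dots,B_s)$ be the coefficient of $t_1\cdots t_s$ in $\det(I_n+\sum_rt_rB_r)$.
It is symmetric and multilinear, and $\mathcal M(B_1,\dots,B_s,I_n)=(n-s)\mathcal M(B_1,\dots,B_s)$.
Define $D_S=\mathcal M(A_i:i\in S)/[n]_{|S|}$.
These variables are orthogonal because the $A_i$ are independent and centered.
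For $|T|=j\le n$, multilinearity gives
\begin{align}\label{eq:gram}
\det(g_a^\top g_b)_{a,b\in T}=\mathcal M(I_n+A_i:i\in T)=[n]_j\sum_{S\subset T}D_S .
\end{align}
By the Cauchy--Binet formula, $e_j(\ell)/[n]_j=\sum_{|T|=j}\lambda_T\sum_{S\subset T}D_S$, which is \eqref{eq:decomp}.

The left side of \eqref{eq:gram} is distributed as a product of independent $\chi^2_n,\dots,\chi^2_{n-j+1}$ variables.
Thus the numbers $v_s=\E D_S^2$ solve the triangular system $\sum_s\binom jsv_s=[n+2]_j/[n]_j$, $0\le j\le n$.
By the Chu--Vandermonde identity, its solution is $v_s=(s+1)!/[n]_s$.
\end{proof}

From here to Lemma~\ref{lem:approx}, the $\lambda_i$ are assumed to be distinct.
For a vector $h$ and a rational function $f$, let $\langle h,f\rangle=\sum_ih_i\Res_{w=\lambda_i}f(w)$, and define
\begin{align*}
Q_s(h)=\sum_{|S|=s}|\langle h,y_S\rangle|^2,\qquad\text{where}\quad
\langle h,y_S\rangle=\lambda_S\sum_{i\in S}\frac{h_i}{\prod_{j\in S\setminus\{i\}}(\lambda_i-\lambda_j)} .
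\end{align*}
The last sum is the divided difference of $h$ at the nodes $\lambda_i$, $i\in S$.
A polynomial $P$ is identified with the vector $(P(\lambda_1),\dots,P(\lambda_m))$, so that $Q_s(P)=0$ for $s>\deg P+1$.

\begin{proposition}\label{prop:linear}
We have
\begin{align*}
\xi^\top\J_n\xi=\sup_{\deg P<n}\frac{\{\sum_i\xi_iP(\lambda_i)\}^2}{\sum_{s=1}^n\beta_{n,s}Q_s(P)} .
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq:decomp}, the coefficients of $w^{-1},\dots,w^{-n}$ in $R$ are obtained from $e_1(\ell),\dots,e_n(\ell)$ by an invertible triangular affine map.
The centered linear combinations of the $e_j(\ell)$ are therefore exactly the coefficients of $w^{-1}$ in $-PR$ with $\deg P<n$, namely
\begin{align*}
F_P=\sum_{1\le|S|\le n}(-1)^{|S|-1}\langle P,y_S\rangle D_S .
\end{align*}
Lemma~\ref{lem:decomp} gives $\Var F_P=\sum_s\beta_{n,s}Q_s(P)$ and $\E(F_P\,\tr A_i)/(2\lambda_i)=P(\lambda_i)$.
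The claim follows from \eqref{eq:score}.
\end{proof}

The same forms $Q_s$ bound the variance of an arbitrary function of the eigenvalues from below.

\begin{proposition}\label{prop:cycle}
If $F=F(\ell)$ has finite variance and $h=\nabla\E F$, then
\begin{align*}
\Var F\ge\sum_{s=1}^m\alpha_{n,s}Q_s(h),\qquad \alpha_{n,s}=\frac{2(s-1)!}{n(n+2)\cdots(n+2s-2)} .
\end{align*}
\end{proposition}

\begin{proof}
For a cyclic ordering $\gamma=(i_1,\dots,i_s)$ of a nonempty set $S$, put $H_\gamma=\tr(A_{i_1}\cdots A_{i_s})$.
We first show that
\begin{align}\label{eq:cycle}
\E(FH_\gamma)=2\langle h,y_S\rangle .
\end{align}
Let $Z=\sum_{r=1}^sz_r(E_{i_ri_{r+1}}+E_{i_{r+1}i_r})$, where $E_{ij}$ are the matrix units and $i_{s+1}=i_1$.
Let $\phi_Z$ be the density of an $m\times n$ matrix $G$ with independent $N_m(0,I_m+Z)$ columns, and denote the rows of $G$ by $g_i^\top$.
The heat equation reads $\partial_{z_r}\phi_Z=\sum_a\partial_{G_{i_ra}}\partial_{G_{i_{r+1}a}}\phi_Z$, and $\partial_{G_{ia}}\partial_{G_{ib}}\phi_0=(A_i)_{ab}\phi_0$.
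Hence $\partial_{z_1}\cdots\partial_{z_s}\phi_Z=H_\gamma\phi_0$ at $Z=0$.
The left side of \eqref{eq:cycle} is thus the Taylor coefficient of $z_1\cdots z_s$ in the mean of $F$ under the covariance matrix $\Lambda^{1/2}(I_m+Z)\Lambda^{1/2}$.

Modulo $z_1^2,\dots,z_s^2$, the characteristic polynomial of this matrix is
\begin{align*}
\det\{I_m-\mathrm{diag}(y_i(w))Z\}\prod_i(w-\lambda_i)\equiv\{1-2z_1\cdots z_s\,y_S(w)\}\prod_i(w-\lambda_i).
\end{align*}
This is immediate for $s\le2$, and for $s\ge3$ only the identity and the two orientations of the cycle contribute to the determinant.
The eigenvalues are analytic in $z$ near $0$, and they are congruent to $\lambda_i+2z_1\cdots z_s\Res_{w=\lambda_i}y_S(w)$.
Since the mean of $F$ is a smooth function of these eigenvalues alone, \eqref{eq:cycle} follows.

Let $H_S$ be the sum of $H_\gamma$ over the $(s-1)!$ cyclic orderings of $S$.
The $H_S$ are centered and mutually orthogonal.
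To bound $\E H_S^2$, give each $i\in S$ two slots for the two indices of $A_i$, so that $H_\gamma$ defines a perfect matching $\mu_\gamma$ of the $2s$ slots.
We have $\E(A_i)_{ab}(A_i)_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$.
Therefore $\E H_\gamma H_{\gamma'}$ is the sum of $n^{\mathrm{loops}(\mu_\gamma\cup\mu)}$ over the $2^s$ ways of forming a matching $\mu$ from $\mu_{\gamma'}$ by interchanging the two slots of some of the $i$.
Such a matching joins the elements of $S$ into one closed chain.
The ordering $\gamma'$ and the interchanges are recovered from $\mu$ and a direction of this chain, so each $\mu$ occurs at most twice as $\gamma'$ varies.
By Wick's formula, the sum over all perfect matchings $\mu$ is $\E\|g_1\|^{2s}=n(n+2)\cdots(n+2s-2)$.
Consequently,
\begin{align*}
\E H_S^2\le2(s-1)!\,n(n+2)\cdots(n+2s-2),\qquad \E(FH_S)=2(s-1)!\,\langle h,y_S\rangle,
\end{align*}
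and Bessel's inequality completes the proof.
\end{proof}

We shall use two lower bounds for $\alpha_{n,s}=2^{1-s}\int_0^1u^{s-1}(1-u)^{n/2-1}du$.
Restricting the integral to $[3/4,7/8]$, and to $u=4z\le1/2$, respectively, we obtain
\begin{align}\label{eq:alpha}
\alpha_{n,s}\ge8^{-n/2-1}s4^{-s},\qquad \alpha_{n,s}\ge\int_0^{1/8}sz^{s-1}e^{-4nz}dz .
\end{align}

When $m$ is much larger than $n$, the gradient $h$ need not be a polynomial of degree $O(n)$, and we have to approximate it by one.
Given polynomials $\omega_1(x),\dots,\omega_m(x)$, put
\begin{align}\label{eq:interp}
\psi_i(x,w)=1-\omega_i\frac{w-x}{w-\lambda_i}=1-\omega_i+\omega_i\frac{y_i(w)}{y_i(x)},\qquad
P(x)=\Bigl\langle h,\frac{1-\prod_i\psi_i(x,w)}{w-x}\Bigr\rangle ,
\end{align}
where the bracket acts on $w$.
Since $\psi_i(x,x)=1$, $P$ is a polynomial.
For constant $\omega_i\in[0,1]$, it is the mean Lagrange interpolant of $h$ when the nodes $\lambda_i$ are selected independently with probabilities $\omega_i$.
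The residual is
\begin{align}\label{eq:resid}
h_j-P(\lambda_j)=\Bigl\langle h,\frac{\prod_i\psi_i(\lambda_j,w)}{w-\lambda_j}\Bigr\rangle .
\end{align}

\begin{lemma}\label{lem:approx}
There is an absolute constant $z_0>0$ with the following property.
For every $h\in\mathbb R^m$ and every integer $M\ge1$, some real polynomial $P$ of degree less than $4M$ satisfies
\begin{align*}
\sum_sz_0^sQ_s(h-P)\le Ce^{-M/80}\sum_ss4^{-s}Q_s(h).
\end{align*}
\end{lemma}

\begin{proof}
If $m\le M$, we interpolate exactly.
Otherwise, choose $\mu>0$ such that $b_i=\min(1,\lambda_i^2/\mu^2)$ satisfies $\sum_ib_i=M$, and let $t\le M$ be the number of $\lambda_i\ge\mu$.
For a complex parameter $\zeta$ with $|\zeta|\le2$, take
\begin{align*}
\omega_i=\frac15+\frac{4x}{5\lambda_i}\quad(i\le t),\qquad \omega_i=\frac{\zeta b_i}{40}\quad(i>t)
\end{align*}
in \eqref{eq:interp}.
Call the resulting polynomial $P_\zeta$, and put $\rho_\zeta=h-P_\zeta$.
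Let $\Gamma$ be the closed curve at distance $\delta\mu$ from $[0,\mu]$, where $\delta<1$ is fixed below.

By \eqref{eq:resid}, $\langle\rho_\zeta,y_T\rangle$ is obtained by applying $\langle h,\cdot\rangle$ to the sum of the residues at $x=\lambda_1,\dots,\lambda_m$ of
\begin{align*}
\frac1{w-x}\prod_{i\notin T}\psi_i\prod_{i\in T}u_i,\qquad u_i=y_i(x)\psi_i(x,w).
\end{align*}
For $i\le t$, the factor $u_i$ is a polynomial in $x$ because $\omega_i(\lambda_i)=1$.
For $j>t$, we have $u_j-y_j(w)=(1-\omega_j)(w-x)y_j(w)/(x-\lambda_j)$.
We replace the factors $u_j$ with $j>t$ by $y_j(w)$ one at a time, starting from the largest index.
The final product has no residue at the $\lambda_i$, and the differences give
\begin{align}\label{eq:telescope}
\langle\rho_\zeta,y_T\rangle=\sum_{j\in T,\,j>t}\frac{1-\omega_j}{2\pi\ii}\oint_\Gamma\frac{a_{T,j}(x)}{x-\lambda_j}dx,\qquad
a_{T,j}=\Bigl\langle h,\;y_j\prod_{i\notin T}\psi_i\prod_{i\in T,\,i<j}u_i\prod_{i\in T,\,i>j}y_i\Bigr\rangle ,
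\end{align}
where $y_i$ stands for $y_i(w)$.

Fix $j>t$, $x\in\Gamma$ and $z>0$.
The $i$-th factor in $a_{T,j}$ is an affine function of $y_i$.
Hence the vector $(z^{(|T|-1)/2}a_{T,j})_{T\ni j}$ is the image of $(2^{1-|S|}\langle h,y_S\rangle)_{S\ni j}$ under a Kronecker product of $2\times2$ matrices $K_i$, $i\ne j$.
The first row of $K_i$ is $(1-\omega_i,\ 2\omega_i/y_i(x))$.
The second row is $\sqrt z\,y_i(x)$ times the first if $i<j$, and is $(0,\ 2\sqrt z)$ if $i>j$.

For $i\le t$, the number $v=1-\omega_i$ is within $\delta$ of $[0,4/5]$, and
\begin{align*}
\|K_i\|^2=\Bigl(|v|^2+\frac{16}{25}z\Bigr)\Bigl(1+\frac{25}4|1-v|^2\Bigr).
\end{align*}
For $z=0$, this function increases on $[0,4/5]$ to the value $4/5$.
We can thus fix $\delta$ and then $z\le\delta^2/80$ so that $\|K_i\|^2\le0.9$.

For $i>t$, we have $b_i/4\le|y_i(x)|^2\le b_i/\delta^2$.
A matrix with rows $(a,b)$ and $(0,d)$, where $2|d|^2\le|a|^2$, has squared norm at most $|a|^2+2|b|^2$.
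Therefore, whether $i<j$ or $i>j$,
\begin{align*}
\|K_i\|^2\le\Bigl(1+\frac{b_i}{80}\Bigr)\Bigl(\Bigl|1-\frac{\zeta b_i}{40}\Bigr|^2+\frac{|\zeta|^2b_i}{50}\Bigr).
\end{align*}
This is at most $e^{-b_i/80}$ for $\zeta=1$, and at most $e^{b_i}$ for $|\zeta|=2$.

Write $\|\rho\|^2=\sum_s(z/2)^sQ_s(\rho)$ and $\Theta=\sum_ss4^{-s}Q_s(h)$.
We apply the Cauchy--Schwarz inequality to the sum and the integral in \eqref{eq:telescope}, use $|T|\le2^{|T|}$, and sum over $T$ and $j$.
This gives
\begin{align*}
\|\rho_1\|^2\le Ce^{-M/80}\Theta,\qquad \max_{|\zeta|=2}\|\rho_\zeta\|^2\le Ce^M\Theta .
\end{align*}
Finally, expand $P_\zeta=\sum_r\zeta^rP^{(r)}$, where $P^{(r)}$ is real and has degree less than $2t+r$.
Cauchy's estimate yields $\|P^{(r)}\|\le C2^{-r}e^{M/2}\Theta^{1/2}$ for $r\ge1$.
The polynomial $P=\sum_{r\le2M}P^{(r)}$ has the required property with $z_0=z/2$.
\end{proof}

Combining these results, we obtain the first main theorem.
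For comparison, the information in $X$ when the eigenvectors are known is $(n/2)\Lambda^{-2}$.

\begin{theorem}\label{thm:info}
There is an absolute constant $C$ such that, for all $m$, $n$ and $\Sigma>0$,
\begin{align}
\J_n\le\I_n&\le\J_{n'} &&\text{if } n'\ge3(n+m)+1,\label{eq:info1}\\
\J_n\le\I_n&\le\J_{n'}+e^{-n}\Lambda^{-2} &&\text{if } n'\ge Cn.\label{eq:info2}
\end{align}
\end{theorem}

\begin{proof}
For bounded $F$, both $\nabla\E F$ and $\Var F$ are continuous in $\Lambda$.
By \eqref{eq:fisher}, we may therefore assume that the $\lambda_i$ are distinct.
Let $\Var F=1$ and $h=\nabla\E F$, so that $\sum_s\alpha_{n,s}Q_s(h)\le1$.

If $n'\ge3(n+m)+1$ and $s\le m$, every factor in
\begin{align}\label{eq:ratio}
\frac{\beta_{n',s}}{\alpha_{n,s}}=\frac n{n'}\prod_{j=1}^{s-1}\frac{(j+2)(n+2j)}{j(n'-j)}
\end{align}
is at most one.
Proposition~\ref{prop:linear}, applied to the polynomial interpolating $h$, gives $(\xi^\top h)^2\le\xi^\top\J_{n'}\xi$.
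This proves \eqref{eq:info1}.

By \eqref{eq:alpha} and Lemma~\ref{lem:approx}, there are an absolute constant $C_1$ and a polynomial $P$ of degree less than $C_1n$ with $\sum_sz_0^sQ_s(h-P)\le z_0e^{-n}/2$.
In particular, $\sum_i\lambda_i^2\{h_i-P(\lambda_i)\}^2\le e^{-n}/2$.
If $n'\ge Cn$ with $C$ large, then \eqref{eq:ratio} and $\beta_{n',s}\le(4C_1n/n')^s$ show that
$\beta_{n',s}\le\min(\alpha_{n,s},z_0^s)/8$ for $1\le s\le C_1n$.
Since $Q_s(P)\le2Q_s(h)+2Q_s(h-P)$, and $Q_s(P)=0$ for larger $s$, we obtain $\sum_s\beta_{n',s}Q_s(P)\le1/2$.
Hence
\begin{align*}
(\xi^\top h)^2\le2(\xi^\top P)^2+2\{\xi^\top(h-P)\}^2\le\xi^\top\J_{n'}\xi+e^{-n}\xi^\top\Lambda^{-2}\xi ,
\end{align*}
which is \eqref{eq:info2}.
\end{proof}

\begin{remark}
Some additive term is necessary in \eqref{eq:info2}.
The rank of $\J_{n'}$ is at most $n'$, whereas $\I_n$ has rank $m$ for distinct $\lambda_i$.
Indeed, the gradients for $F=\exp(-\theta\sum_i\ell_i/2)$, $\theta>0$, are proportional to $(1/(1+\theta\lambda_i))_i$ and span $\mathbb R^m$.
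\end{remark}

In the non-singular case, every vector $h$ is a polynomial of degree less than $n$, and Propositions~\ref{prop:linear} and \ref{prop:cycle} enclose the Cram\'er--Rao bound between two explicit sums.

\begin{corollary}
If $n\ge m$ and the $\lambda_i$ are distinct, then for every $h\in\mathbb R^m$,
\begin{align*}
\sum_{s=1}^m\frac{2(s-1)!\,Q_s(h)}{n(n+2)\cdots(n+2s-2)}\le h^\top\I_n^{-1}h\le\sum_{s=1}^m\frac{(s+1)!\,Q_s(h)}{n(n-1)\cdots(n-s+1)} .
\end{align*}
\end{corollary}

For the $k$-th unit vector $h$, we have $Q_s(h)=\lambda_k^2e_{s-1}(a)$ with $a=(\lambda_j^2/(\lambda_j-\lambda_k)^2)_{j\ne k}$.
The lower bound then agrees to order $n^{-2}$ with the variance of the bias-corrected sample eigenvalue in Sheena (2012).

\section{Sample size for the individual eigenvalues}
Let $\hat\tau=\ell_{\lceil n/2\rceil}$, and consider the polynomial
\begin{align}\label{eq:poly}
\hat f(w)=\sum_{j=0}^n(-1)^j\frac{e_j(\ell_1-\hat\tau,\dots,\ell_n-\hat\tau)}{n(n-1)\cdots(n-j+1)}\,w^{n-j}.
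\end{align}
We define $\hat\lambda_1\ge\cdots\ge\hat\lambda_n$ as the real parts of its roots.
The shift $\hat\tau$ is zero when $m<n/2$.
In the singular case, it plays the role of the noise reduction of Yata and Aoshima (2012).

\begin{remark}\label{rem:chi}
Fix $m$, $n$ and $k<\min(m,n/2)$, and let $\lambda_{i+1}/\lambda_i\to0$ for $i\le k$.
Then $\ell_{i+1}/\ell_i\to0$ in probability for $i\le k$.
On the scale $w\asymp\ell_i$, the terms $j=i-1$ and $j=i$ dominate \eqref{eq:poly}, so that $\hat\lambda_i$ is asymptotic to $\ell_i/(n-i+1)$.
Thus $\hat\lambda_k$ reduces to the chi-square statistic of Takemura and Sheena (2005) and Shimizu and Hashiguchi (2023).
\end{remark}

We need a moment bound and a suitable choice of contour.
Below, $|a|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm.
Gaussian hypercontractivity states that $\|Y\|_p\le(p-1)^s\|Y\|_2$ for $p\ge2$ when $Y$ is a polynomial of degree at most $2s$ in normal variables; see Chapter~5 of Janson (1997).

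\begin{lemma}\label{lem:moment}
Let $p\ge2$, let $a,a'\in\mathbb C^m$ have norms at most $\sqrt n/(4p)$, and let $|\kappa_S|\le1$. Then
\begin{align*}
\Bigl\|\sum_{1\le|S|\le n}\kappa_S(a_S-a'_S)D_S\Bigr\|_p\le\frac{Cp|a-a'|}{\sqrt n}.
\end{align*}
\end{lemma}

\begin{proof}
With $r=\sqrt n/(4p)$, we have
$s!\sum_{|S|=s}|a_S-a'_S|^2\le|a^{\otimes s}-a'^{\otimes s}|^2\le s^2r^{2s-2}|a-a'|^2$.
Moreover, $[n]_s\ge(n/e)^s$.
By Lemma~\ref{lem:decomp}, the terms with $|S|=s$ have a sum of $L^p$ norm at most $p^ss\sqrt{s+1}\,(e/n)^{s/2}r^{s-1}|a-a'|$.
It remains to sum over $s$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\lambda_k=1$ and $0<\eps\le1/2$.
Each of the intervals $(1,1+\eps)$ and $(1-\eps,1)$ contains a point $x$ with the following property.
If $d$ is the number of $\lambda_j$ strictly between $1$ and $x$, then for some $0<\eta\le1/80$,
\begin{align*}
\#\{j:|\lambda_j-x|<4\eta\}\le\frac{d+1}{25},\qquad \sum_j|y_j(x+\ii\eta)|^2\le CN_k(\eps).
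\end{align*}
\end{lemma}

\begin{proof}
Use the coordinate $t=\pm5(\lambda-1)/\eps$, in which the interval is $(0,5)$, and let $t_j$ correspond to $\lambda_j$.
Put $K(t)=1+\#\{j:0<t_j\le t\}$ and $r=K(5)$.
Each eigenvalue within $\eps$ of $1$, including $\lambda_k$, contributes at least $1/(8\eps^2)$ to \eqref{eq:N}, so that $r\le8\eps^2N_k(\eps)$.
Let $u=\sup\{t\in(0,1]:K(1+t)\ge rt^3\}>0$.
Then
\begin{align*}
K(1+u)\ge ru^3,\qquad K(1+t)\le rt^3\quad(u<t\le4).
\end{align*}
Divide $(1+u,1+2u)$ into $200$ equal open intervals.
One of them contains at most $8ru^3/200\le K(1+u)/25$ of the $t_j$.
Write this interval as $(x-4\eta,x+4\eta)$ in the original coordinate.
Since $K(1+u)\le d+1$, the first claim holds, with $\eta=\eps u/8000$.

For the second claim, the terms with $t_j\notin(0,5]$ are bounded by $C$ times the corresponding terms of \eqref{eq:N}, because $x$ has its coordinate in $(1,3)$.
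The terms with $0<t_j\le1+4u$ add up to at most $Cru^3/\eta^2\le Cr/\eps^2$.
For $l\ge2$ with $2^lu<4$, the terms with $1+2^lu<t_j\le\min(5,1+2^{l+1}u)$ add up to at most $Cr(2^lu)^3/(\eps2^lu)^2$.
The sum over $l$ is again at most $Cr/\eps^2$.
\end{proof}

The second main theorem gives the accuracy of $\hat\lambda_k$ for every spectrum.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,c>0$ such that, for all $m$, $n$, $\Sigma>0$, $k\le\min(m,n)$ and $0<\eps\le1$,
\begin{align*}
\Pr\bigl(|\hat\lambda_k/\lambda_k-1|>\eps\bigr)\le C\exp\bigl\{-c\sqrt{n/N_k(\eps)}\bigr\}.
\end{align*}
\end{theorem}

\begin{proof}
By scaling, let $\lambda_k=1$.
As $N_k(\eps/2)\le4N_k(\eps)$, we may assume $\eps\le1/2$.
Write $N=N_k(\eps)$, and note that $k\le N$ and $\sum_{j>k}\lambda_j^2\le2N$.
Put $p=c_1\sqrt{n/N}$, where $c_1$ is a sufficiently small absolute constant.
The claim is trivial for $p<4$, so assume $p\ge4$.
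Then $1\le N\le c_1^2n$.
We say that an event is likely if its probability is at least $1-e^{-p}$.
By Markov's inequality, $|Y|\le e\|Y\|_p$ is likely for every random variable $Y$.

Take $x$, $\eta$ and $d$ from Lemma~\ref{lem:line} for either interval.
Put $w_0=x+\ii\eta$, $B=\{j:|\lambda_j-x|<4\eta\}$ and $b=|B|$.
Let $\mathcal L$ be the vertical half-line going up from $w_*$, where $w_*=w_0$ if $b\ge1$ and $w_*=x$ if $b=0$.
In both cases, the vector $y=(y_1,\dots,y_m)$ satisfies $|y(w)|^2\le|y(w_*)|^2\le CN$ on $\mathcal L$.

\emph{Step 1: the function $R$ on the half-line.}
The total variation of $y_j$ along $\mathcal L$ is at most $2|y_j(w_*)|$.
For $w\in\mathcal L$, let $v(w)$ be the sum over $j$ of $|y_j(w_*)|$ times the variation of $y_j$ from $w$ to $\infty$.
Then $0\le v\le CN$ and $|y(w)-y(w')|^2\le2|v(w)-v(w')|$.
Lemma~\ref{lem:moment} gives $\|R(w)-R(w')\|_p\le Cp\{|v(w)-v(w')|/n\}^{1/2}$.
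Since $R(\infty)=1$, dyadic chaining in the parameter $v$ yields
\begin{align*}
\Bigl\|\sup_{\mathcal L}|R-1|\Bigr\|_p\le Cp\sqrt{N/n}\sum_{l\ge0}2^{l/p-l/2}\le Cc_1 .
\end{align*}
Thus it is likely that $|R-1|\le1/4$ on $\mathcal L$.

\emph{Step 2: the function $R$ near the real axis.}
Put $\varpi(w)=\prod_{j\in B}\{(w-\lambda_j)/(8\eta)\}$.
Let $\tilde y_j=\lambda_j/(8\eta)$ for $j\in B$, and $\tilde y_j=y_j(w)$ otherwise.
On the disc $|w-x|\le7\eta/2$, we have $|\tilde y_j|\le10|y_j(w_0)|$, and $R\varpi$ is an analytic function of the form $\sum_S\kappa_S\tilde y_SD_S$ with $|\kappa_S|\le1$.
Lemma~\ref{lem:moment} with $a'=0$ gives $\|R(w)\varpi(w)\|_p\le2$ there.
By Cauchy's formula, it is likely that $|R\varpi|\le40$ on $|w-x|\le3\eta$.

\emph{Step 3: the shift.}
Let $\tau=\sum_{j>k}\lambda_j$ and $\Delta=\sum_{j>k}\lambda_jA_j$.
The matrix $X^\top X-\tau I_n-\Delta$ is positive semidefinite, of rank at most $k\le n/4$.
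By Weyl's inequalities, $\hat\tau-\tau$ lies between the eigenvalues of $\Delta$ with indices $\lceil n/2\rceil$ and $\lceil n/2\rceil-k$.
Hence $|\hat\tau-\tau|\le2(\tr\Delta^2/n)^{1/2}$.
Now $\E\,\tr\Delta^2=n(n+1)\sum_{j>k}\lambda_j^2$, and hypercontractivity applied to the entries of $\Delta$ gives $\|\hat\tau-\tau\|_p\le4p\sqrt{nN}=4c_1n$.
So it is likely that $|\hat\tau-\tau|\le11c_1n$.

\emph{Step 4: the truncation.}
From $e_j(\ell-\hat\tau)=\sum_i\binom{n-i}{j-i}(-\hat\tau)^{j-i}e_i(\ell)$ and \eqref{eq:decomp}, we have
\begin{align*}
w^{-n}\hat f(w)=\{e^{\hat\tau/w}q(w)R(w)\}_n ,
\end{align*}
where the function in braces is entire in $1/w$.
Put $\Pi(w)=\prod_j(|1-\lambda_j/w|^2+|\lambda_j/w|^2)^{1/2}$.
On the circle $|w|=1/8$, the ratio $qR/\Pi$ has the form $\sum_S\kappa_Sa_SD_S$ with $|\kappa_S|\le1$ and $|a_j|\le C\min(1,\lambda_j)$.
By Lemma~\ref{lem:moment}, it is likely that the mean of $|qR|/\Pi$ over this circle is at most $6$.

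The function $\frac12\log(|1-z|^2+|z|^2)$ equals $\log(1+|z|)+O(1)$ on $\mathbb C$, and equals $-\mathrm{Re}\,z+O(|z|^2)$ for $|z|\le8$.
Therefore, uniformly for $|w|\ge1/8$,
\begin{align*}
\log\bigl(|e^{\hat\tau/w}|\Pi(w)\bigr)=\sum_{j\le k}\log\Bigl(1+\frac{\lambda_j}{|w|}\Bigr)+O(N+|\hat\tau-\tau|).
\end{align*}
We estimate the discarded coefficients by Cauchy's formula on $|w|=1/8$ and use $1+8\lambda_j\le8|w|(1+\lambda_j/|w|)$.
On the likely events above, the truncation error at any $|w|\ge1/4$ is at most
\begin{align*}
6(8|w|)^{k-n}e^{C(N+|\hat\tau-\tau|)}|e^{\hat\tau/w}|\Pi(w)\le2^{-n/2}|e^{\hat\tau/w}|\Pi(w).
\end{align*}
In other words, the function $\hat R(w)=w^{-n}\hat f(w)e^{-\hat\tau/w}/q(w)$ satisfies
$|\hat R-R|\le2^{-n/2}\prod_j(1+|y_j|^2)^{1/2}$.
This product is at most $e^{CN}$ on $\mathcal L$.
On the disc $|w-x|\le3\eta$, its product with $|\varpi|$ is at most $\prod_j(1+|\tilde y_j|^2)^{1/2}\le e^{CN}$.
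Together with Steps 1 and 2, we find that, with probability at least $1-4e^{-p}$,
\begin{align}\label{eq:good}
|\hat R-1|<1/2\ \text{ on }\mathcal L,\qquad |\hat R\varpi|\le41\ \text{ on }|w-x|\le3\eta .
\end{align}

\emph{Step 5: counting the roots.}
Assume \eqref{eq:good}, and let $\nu=\#\{j:\hat\lambda_j>x\}-\#\{j:\lambda_j>x\}$.
This is the number of zeros minus the number of poles of $\hat R$ in $\mathrm{Re}\,w>x$.
We may suppose that the line $\mathrm{Re}\,w=x$ contains no root and no $\lambda_j$.
Otherwise we move it to the right by an arbitrarily small amount, which changes neither $\nu$ nor the bound obtained below.
Since $\hat R$ is real on the real axis and $\hat R(\infty)=1$, the change of $\arg\hat R$ from $x$ to $x+\ii\infty$ has absolute value $\pi|\nu|$.
The change along $\mathcal L$ is at most $\pi/6$.
Hence $\nu=0$ when $b=0$.

For $b\ge1$, we treat the segment from $w_0$ to $x$ by Backlund's argument; see Section~9.4 of Titchmarsh (1986).
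Put $\chi(t)=(\hat R\varpi)(w_0-\ii t)/(\hat R\varpi)(w_0)$.
By \eqref{eq:good} and $|\varpi(w_0)|\ge8^{-b}$, we have $|\chi|\le82\cdot8^b$ on $|t|\le3\eta/2$.
Jensen's formula for $\{\chi(t)+\overline{\chi(\bar t)}\}/2$ shows that $\mathrm{Re}\,\chi$ has at most $\log(82\cdot8^b)/\log(3/2)$ zeros in $[0,\eta]$.
Between consecutive zeros, $\arg\chi$ changes by at most $\pi$.
The argument of $\varpi$ changes by at most $\pi b/2$ on the segment.
It follows that
\begin{align*}
|\nu|\le\frac16+\frac b2+1+\frac{\log(82\cdot8^b)}{\log(3/2)}<20b .
\end{align*}
In both cases, Lemma~\ref{lem:line} gives $|\nu|<d+1$, that is, $|\nu|\le d$.

If $x\in(1,1+\eps)$, at most $k-1-d$ population eigenvalues exceed $x$, and so $\hat\lambda_k\le x$.
If $x\in(1-\eps,1)$, at least $k+d$ of them exceed $x$, and so $\hat\lambda_k>x$.
Both conclusions hold with probability at least $1-8e^{-p}$.
\end{proof}

To show that this sample size is necessary, we bound the information about $\lambda_k$ when all the other eigenvalues are known.

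\begin{proposition}\label{prop:diag}
If $0<\eps\le1$ and $N_k(\eps)>16n$, then $(\I_n)_{kk}\le50/(\eps\lambda_k)^2$.
\end{proposition}

\begin{proof}
As before, we may assume that the $\lambda_i$ are distinct and that $\lambda_k=1$.
Let $\Var F=1$, $h=\nabla\E F$ and $N=N_k(\eps)$.
The $i$-th term $a_i$ of \eqref{eq:N} satisfies $a_i\le1+\eps^{-2}\le2\eps^{-2}$.
In \eqref{eq:interp}, take $x=1$ and $\omega_i=za_i$ with $0\le z\le z_*=\eps^2/8$, and put $B_j(z)=\langle h,y_j\prod_{i\ne j}\psi_i\rangle$.
The value $P(1)$ vanishes at $z=0$, and its derivative in $z$ is $\sum_ja_jB_j/\lambda_j$.
Thus \eqref{eq:resid} gives
\begin{align}\label{eq:hk}
h_k=\int_0^{z_*}\sum_j\frac{a_j}{\lambda_j}B_j(z)\,dz+(1-z_*a_k)B_k(z_*).
\end{align}
Since $za_i\le1/4$, we have $(1-\omega_i)^2+\omega_i^2(1-\lambda_i)^2/(z\lambda_i^2)\le e^{-za_i/2}$.
Expanding the product in $B_j$ and using the Cauchy--Schwarz inequality, we get
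\begin{align*}
B_j(z)^2\le2e^{-zN/2}\sum_{S\ni j}z^{|S|-1}\langle h,y_S\rangle^2 .
\end{align*}
Also, $\sum_ja_j^2/\lambda_j^2\le N/\eps^2$.
Hence the square of the integral in \eqref{eq:hk} is at most
\begin{align*}
\frac{2N}{\eps^2}\int_0^\infty e^{-zN/4}dz\int_0^{z_*}e^{-zN/4}\sum_ssz^{s-1}Q_s(h)\,dz\le\frac8{\eps^2}\sum_s\alpha_{n,s}Q_s(h)\le\frac8{\eps^2},
\end{align*}
by \eqref{eq:alpha} and Proposition~\ref{prop:cycle}.
Inequality \eqref{eq:alpha} also implies $z_*^se^{-4nz_*}\le\alpha_{n,s}$, so that $B_k(z_*)^2\le2/z_*=16/\eps^2$.
Therefore $h_k^2\le(\sqrt8+4)^2/\eps^2\le50/\eps^2$.
\end{proof}

Let $\mathcal U(\Lambda,\eps)$ be the set of covariance matrices, with arbitrary eigenvectors, whose ordered eigenvalues $\lambda'_j$ satisfy $\lambda_j\le\lambda'_j\le(1+3\eps)\lambda_j$ for all $j$.
For these matrices, $|\lambda'_j-\lambda'_k|+\eps\lambda'_k\asymp|\lambda_j-\lambda_k|+\eps\lambda_k$.
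Thus $N_k(\eps)$ varies only by absolute factors over $\mathcal U(\Lambda,\eps)$, and Theorem~\ref{thm:upper} holds uniformly on this set.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
For any $\Lambda$, $k\le m$, $0<\eps\le1/50$ and $n\le cN_k(\eps)$, every estimator $\tilde\lambda=\tilde\lambda(X)$ satisfies
\begin{align*}
\sup_{\Sigma'\in\mathcal U(\Lambda,\eps)}{\Pr}_{\Sigma'}\bigl(|\tilde\lambda/\lambda'_k-1|>\eps\bigr)\ge\frac38 .
\end{align*}
Consequently, the smallest $n$ for which some estimator makes this supremum at most $1/4$ is $\asymp N_k(\eps)$.
\end{theorem}

\begin{proof}
For $0\le t\le3$, let $\Lambda_t$ be obtained from $\Lambda$ by multiplying $\lambda_1,\dots,\lambda_{k-1}$ by $1+3\eps$ and $\lambda_k$ by $1+t\eps$.
These matrices belong to $\mathcal U(\Lambda,\eps)$.
Since $N_k(50\eps)\ge N_k(\eps)/2500$ for every spectrum, Proposition~\ref{prop:diag} applies to each $\Lambda_t$ with $50\eps$ in place of $\eps$, provided that $c$ is small.
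For $0\le F\le1$, we have $\Var F\le1/4$, and integration over $t$ gives
\begin{align}\label{eq:tv}
|\E_{\Lambda_3}F-\E_{\Lambda_0}F|\le3\eps\lambda_k\cdot\frac12\cdot\frac{\sqrt{50}}{50\eps\lambda_k}<\frac14 .
\end{align}
Now let the eigenvector matrix be Haar distributed.
Then $X$ is orthogonally invariant on both sides, so its conditional distribution given $\ell$ does not depend on the spectrum.
By \eqref{eq:tv}, the two mixture distributions of $X$ are within $1/4$ in total variation.
The events $|\tilde\lambda/\lambda'_k-1|\le\eps$ for $t=0$ and $t=3$ are disjoint, so the two error probabilities add up to at least $3/4$.
The last statement follows from this and Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
If $k=1$ or $\lambda_{k-1}\ge(1+3\eps)\lambda_k$, only $\lambda_k$ has to be moved in this proof.
The lower bound then holds even when all the other eigenvalues are known.
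\end{remark}

\section{Application to the comparison of individual eigenvalues in two populations}
Suppose that independent samples of sizes $n_1$ and $n_2$ are drawn from $N_m(0,\Sigma^{(1)})$ and $N_m(0,\Sigma^{(2)})$.
A superscript indicates the population.
We test
\begin{align*}
H_0:\lambda_k^{(1)}=\lambda_k^{(2)}\quad\text{against}\quad H_\eps:\max_i\lambda_k^{(i)}\ge(1+\eps)\min_i\lambda_k^{(i)},
\end{align*}
with all the other eigenvalues and the eigenvectors as nuisance parameters.
By Remark~\ref{rem:chi}, the ratio $\hat\lambda_k^{(1)}/\hat\lambda_k^{(2)}$ extends the $F$ statistic of Shimizu and Hashiguchi (2023) to spectra that are not dispersed.

\begin{corollary}\label{cor:test}
{\rm(i)} Let $0<\eps\le1$ and $k\le\min(m,n_1,n_2)$.
Reject $H_0$ when $\max_i\hat\lambda_k^{(i)}>(1+\eps/2)\min_i\hat\lambda_k^{(i)}$.
For every pair $(\Sigma^{(1)},\Sigma^{(2)})$ in $H_0$ or $H_\eps$, the probability of a wrong decision is at most
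\begin{align*}
C\sum_{i=1}^2\exp\Bigl\{-c\sqrt{n_i/N_k^{(i)}(\eps)}\Bigr\}.
\end{align*}
{\rm(ii)} Let $\Lambda$ be arbitrary, $0<\eps\le1/50$ and $\min(n_1,n_2)\le cN_k(\eps)$.
For every test, the largest probabilities of the two kinds of error over $\Sigma^{(1)},\Sigma^{(2)}\in\mathcal U(\Lambda,\eps)$ add up to at least $3/4$.
\end{corollary}

\begin{proof}
The decision in (i) is correct whenever both relative errors are at most $\eps/8$.
Since $N_k(\eps/8)\le64N_k(\eps)$, Theorem~\ref{thm:upper} applies.
For (ii), let $n_1\le n_2$, and compare the pairs of spectra $(\Lambda_0,\Lambda_0)$ and $(\Lambda_3,\Lambda_0)$ from the proof of Theorem~\ref{thm:lower}, with independent Haar eigenvector matrices.
The first pair lies in $H_0$ and the second in $H_\eps$.
By \eqref{eq:tv}, the distributions of the data are within $1/4$ in total variation.
\end{proof}

Thus, on $\mathcal U(\Lambda,\eps)$, the two hypotheses can be separated exactly when both sample sizes are at least of order $N_k(\eps)$.
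The level in (i) is controlled only under this sample size condition, and no exact null distribution is claimed.

\section{Examples}
Table~\ref{tab} lists the order of \eqref{eq:N} for four spectra, obtained by direct summation.

\begin{table}[h]
\caption{Sample size for $\lambda_k$ with relative error $\eps\le1/50$}\label{tab}
\centering
\begin{tabular}{ll}\toprule
Population eigenvalues & Order of $N_k(\eps)$\\ \midrule
$\lambda_{j+1}\le\lambda_j/2$ for all $j$ & $\eps^{-2}+k$\\
$1+\theta,1,\dots,1$, with $k=1$ and $\eps\le\theta/(1+\theta)$ & $\eps^{-2}+(m-1)/\theta^2$\\
$\lambda_j=j^{-a}$, $a>1/2$ (constants depend on $a$) & $\eps^{-2}+k/\eps$\\
$\lambda_1=\cdots=\lambda_m$ & $m/\eps^2$\\ \bottomrule
\end{tabular}
\end{table}

The first row is the requirement $n-k+1\ge C\eps^{-2}$ suggested by the chi-square approximation, and it shows that a ratio of two between successive eigenvalues already gives this order.
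The second row contains the threshold $n\asymp m/\theta^2$ of the spiked model.
In the third row, the relative gap near $\lambda_k$ is of order $1/k$, and the sample size does not depend on the dimension.
For $1/2<a\le1$, the trace diverges as $m\to\infty$ with $n$ fixed, and so does $\ell_k/(n-k+1)$.
The bound of Theorem~\ref{thm:upper} for $\hat\lambda_k$ remains the same.

The absolute constants in this paper have not been optimized, and the numerical performance of \eqref{eq:poly} has not been examined.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
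\item Hydorn, D. L. and Muirhead, R. J. (1999). Polynomial estimation of eigenvalues. \emph{Comm. Statist. Theory Methods} 28, 581--596.
\item James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. \emph{Ann. Math. Statist.} 35, 475--501.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412, 108808.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\item Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. \emph{Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}, 1562--1581.
\item Marcus, A. W., Spielman, D. A. and Srivastava, N. (2022). Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields} 182, 807--848.
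\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 5113--5129.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.
\item Sheena, Y. (2012). Inference on the eigenvalues of the covariance matrix of a multivariate normal distribution: geometrical view. arXiv:1211.5733.
\item Shimizu, K. and Hashiguchi, H. (2023). Chi-square approximation for the distribution of individual eigenvalues of a singular Wishart matrix. arXiv preprint.
\item Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. \emph{J. Multivariate Anal.} 94, 271--299.
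\item Titchmarsh, E. C. (1986). \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press.
\item Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45, 1342--1374.
\item Xu, X., Wen, M. and Feng, L. (2026). Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.
\item Yang, L. F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\item Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.} 105, 193--215.
\end{list}
\end{document}
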